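# Sharp Convergence Limits for Model-Free Asymmetric Bipartite Consensus with Bounded Increment Ratios under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Wang, Zhao and Zuo give a bounded-error guarantee for model-free asymmetric bipartite consensus, assuming that the input increments of any two agents have a ratio bounded by a constant. This letter determines how far the guarantee can be improved under that hypothesis. We consider square agents with a two-sided generalized Lipschitz condition, independent Bernoulli denial-of-service (DoS) attacks, and all protocols that can track two different references. We first prove that the consensus error is never summable if the follower digraph is not strongly connected. Exponential convergence is then impossible, however rare the attacks. For diagonally dominant agents, a local protocol attains every monotone, doubling, non-summable rate. For strongly connected digraphs, we then find the exact supremum of the achievable convergence exponents and approach it with a model-free protocol that exchanges messages. We also show that, on any digraph with a directed cycle, a distributed linearization with a bounded pseudo-Jacobian already caps the exponent. A six-agent example evaluates the limits.

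## I. INTRODUCTION

Model-free adaptive control replaces an unknown nonlinear plant by a linear relation between input and output increments [1]. For multi-agent systems (MAS) under DoS attacks, it has been combined with attack compensation [2] and applied to bipartite consensus [3]. Zhang, Wang, Zhao and Zuo [4] treat asymmetric bipartite consensus of multi-input multi-output agents. They apply a distributed compact form dynamic linearization (DCFDL) to the neighborhood asymmetric bipartite consensus error (NABCE) and conclude that the consensus error is bounded. One stated advantage is that the digraph need not be strongly connected.

The DCFDL rests on Assumption 4 of [4], which requires $\|\Delta u_j(k)\|/\|\Delta u_i(k)\|<\sigma_{ij}$ for all agents and all times. The same hypothesis reappears in [5]. It constrains the closed loop: the agents must slow down together, although none knows whether the others are being jammed. We are not aware of earlier work on the performance compatible with this constraint.

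This letter makes three contributions. All concern square agents with a two-sided generalized Lipschitz condition under independent Bernoulli attacks. The lower bounds hold for every protocol that can track two references, even with known models and unlimited messages.

First, if the follower digraph is not strongly connected, the ratio hypothesis forces $\sum_k\|e_i(k)\|=\infty$ for every agent's error $e_i$, even in runs where no attack occurs (Theorem 1). For diagonally dominant agents this is sharp: a protocol using only the received NABCE attains any monotone, doubling, non-summable rate, such as $1/k$ (Theorem 3).

Second, on strongly connected digraphs the supremum of the achievable exponents is exactly $\lambda^++\lambda^-$, a sum of two time constants of the attacked network (Theorems 1 and 4). The protocol approaching it needs no model, but uses messages and network parameters. For uniform ratio bounds $\sigma$ and a fixed common blocking probability, the exponent has order $\ln\sigma/(D+\ln N)$, where $D$ is the diameter and $N$ the number of followers. Both of our protocols enforce the ratio hypothesis by design and achieve exact consensus.

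Third, removing the ratio hypothesis does not remove every limit. If the followers contain a directed cycle, a DCFDL with a bounded pseudo-Jacobian already forces a finite exponent (Theorem 2).

The closest methods come from distributed computing. Our levels are weighted versions of the information levels of Varghese and Lynch for coordinated attack [6], [7], and Lemma 3 adapts their indistinguishability argument. Related growth rates describe synchronizers [8], and indistinguishability gives rate bounds for consensus in dynamic networks [9]. Those works do not constrain input increments. The new features here are that two different levels are needed, and that the sum of their growth rates can be approached with unknown plants.

## II. PRELIMINARIES AND PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Delta x(k)=x(k)-x(k-1)$, and a.s. for almost surely. There are $N\ge2$ followers on a signed digraph $\mathscr G$ with vertex set $\mathscr V=\mathscr V_1\cup\mathscr V_2$, weights $a_{ij}$, in-neighborhoods $\mathcal N_i$ and pinning gains $g_i$. The leader holds a constant reference $y_d$ from a set $\mathscr Y\subseteq\mathbb R^p$. The followers obey

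$$y_i(k+1)=f_i(y_i(k),u_i(k)),\qquad y_i,u_i\in\mathbb R^p,\tag{1}$$

with smooth $f_i$ and given $y_i(0),u_i(0)$. Let $s_i=m>0$ on $\mathscr V_1$ and $s_i=-n<0$ on $\mathscr V_2$. Asymmetric bipartite consensus means that $e_i(k)=y_i(k)/s_i-y_d$ tends to zero for all $i$. The *convergence exponent* of the stacked error $e$ is

$$\gamma=\liminf_{k\to\infty}\Big(-\frac1k\ln\|e(k)\|\Big).$$

**Assumption 1.** The network is structurally balanced, that is, $a_{ij}s_is_j\ge0$ and $g_is_i\ge0$. The leader is the root of a spanning tree.

The NABCE of [4, Eq. (5)] can then be written as

$$\xi_i=\operatorname{sgn}(s_i)\Big[\sum_{j\in\mathcal N_i}|a_{ij}s_j|(e_j-e_i)-|g_i|e_i\Big]=-\operatorname{sgn}(s_i)\sum_jM_{ij}e_j.\tag{2}$$

The matrix $M$ is a pinned Laplacian. It is standard that Assumption 1 makes it nonsingular with $M^{-1}\ge0$ entrywise.

**Assumption 2.** There are constants $0<\underline\phi\le\bar\phi$ such that, along every trajectory of (1) from any initial data, whenever $\Delta u_i(k)\neq0$,

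$$\underline\phi\|\Delta u_i(k)\|\le\|\Delta y_i(k+1)\|\le\bar\phi\|\Delta u_i(k)\|.\tag{3}$$

**Remark 1.** The upper bound is the generalized Lipschitz condition of [4]. The lower bound excludes input directions that have no effect on the output. Such directions could be moved solely to satisfy a ratio bound.

**Lemma 1.** Under Assumption 2, $f_i(y,u)=F_i(u)$ for a smooth bi-Lipschitz bijection $F_i$ of $\mathbb R^p$.

*Proof.* Drop the index $i$ and put $z=f(y,u)$. By (3), $\|f(z,u')-z\|$ lies between $\underline\phi\|u'-u\|$ and $\bar\phi\|u'-u\|$. Hence $f(z,u)=z$ and $f_u(z,u)$ is invertible.

Differentiate the identity $f(f(y,u),u)=f(y,u)$ in $u$ at the point $(z,u)$. This gives $f_y(z,u)f_u(z,u)=0$, so $f_y(z,u)=0$. Differentiating the identity in $y$ gives $f_y(y,u)=f_y(z,u)f_y(y,u)=0$. Thus $f=F(u)$, and $F$ is bi-Lipschitz by (3). Its image is open and closed, so it is onto. ∎

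The attack is $H_i(k)=\operatorname{diag}(h_{i,r}(k))$, $k\ge1$, where $h_{i,r}(k)=0$ means that channel $r$ of agent $i$ is blocked. The variables $h_{i,r}(k)\in\{0,1\}$ are independent, with $\mathbf P\{h_{i,r}(k)=1\}=\bar h_{i,r}\in(0,1)$. We write $H$ for the whole attack sequence.

**Definition 1.** In a *protocol*, agent $i$ receives $H_i(k)$ and $H_i(k)\xi_i(k)$ at time $k$. If $H_i(k)\ne0$, it also receives a message from each $j\in\mathcal N_i$, which may contain the entire history of $j$ up to time $k-1$. The input $u_i(k)$ is an arbitrary function of the history of agent $i$. The protocol is *local* if it sends no messages.

Any implementation of the algorithm of [4] that uses only received data is a local protocol. In our lower bounds, the protocol may depend on all problem data except $y_d$. Random seeds independent of the attack are covered by conditioning on them.

**Definition 2.** A protocol is *tracking* if there are $y_d',y_d''\in\mathscr Y$ and $b<\|y_d'-y_d''\|/2$ such that, under each of these references, $\limsup_k\|e_i(k)\|\le b$ a.s. for all $i$.

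Some such requirement is needed, since by Lemma 1 any bounded open-loop input keeps the error bounded.

**Assumption 3 (ratio condition).** There are constants $\sigma_{ij}>1$ such that, for every $y_d\in\mathscr Y$, a.s.,

$$\|\Delta u_j(k)\|\le\sigma_{ij}\|\Delta u_i(k)\|\qquad\text{for all }k\ge1,\ i\ne j.\tag{4}$$

This is implied by Assumption 4 of [4], after enlarging the constants if necessary. Our constructions satisfy the strict form used there. Every finite attack pattern has positive probability, so (4) holds for *every* attack sequence.

The problem is to find the fastest decay of $e(k)$ among tracking protocols that satisfy Assumption 3. To state the answer, fix $H$ and draw the arcs $(i,k-1)\to(i,k)$, together with $(j,k-1)\to(i,k)$ whenever $j\in\mathcal N_i$ and $H_i(k)\ne0$. A point *precedes* another if a directed path, possibly empty, leads from the first to the second. For $j\ne i$, let $\tau_{ij}(k)$ be the largest $t$ such that $(j,t)$ precedes $(i,k)$, or $0$ if there is none.

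Put $w^-_{ij}=\ln\sigma_{ij}$ and $w^+_{ij}=\ln\sigma_{ji}$, and let $w$ and $W$ be the least and greatest of these weights. Define the *levels*

$$L_i^\pm(0)=0,\qquad L_i^\pm(k)=\min_{j\ne i}\big\{w^\pm_{ij}+L_j^\pm(\tau_{ij}(k))\big\}.\tag{5}$$

Call $(t,t+\ell]$ a *flooding window* if every $(j,t)$ precedes every $(i,t+\ell)$. Let $\pi_\ell$ be the probability of this event.

**Lemma 2.**

(a) $L_i^\pm(k)$ is nondecreasing in $k$ and does not increase when more channels are blocked. Also $L_i^\pm(k)\le Wk$ and $L_i^\pm(k)\le L_j^\pm(k)+W$.

(b) If $\mathscr G$ is not strongly connected, then $L_i^\pm(k)\le2W$.

(c) There are constants $\lambda^\pm$ such that $L_i^\pm(k)/k\to\lambda^\pm$ a.s. for every $i$. For every $\ell\ge1$,

$$\frac{w\pi_\ell}{\ell}\le\lambda^\pm\le\frac1\ell\,\mathbf E\max_iL_i^\pm(\ell).\tag{6}$$

In particular, $\lambda^\pm>0$ if $\mathscr G$ is strongly connected.

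*Proof.* We omit the signs.

(a) The time $\tau_{ij}(k)\le k-1$ is nondecreasing in $k$ and does not increase under blocking. Induction gives the first three claims. The last follows from (5) and monotonicity in $k$.

(b) If there is no path from $j$ to $i$, then $\tau_{ij}\equiv0$ and $L_i\le W$. Now use (a).

(c) By (5), $L_i(k)$ is the least weight of a *chain* $(i,k),(j,\tau_{ij}(k)),\dots$ that reaches time $0$. Let $X_k=\max_iL_i(k)$, and let $\vartheta$ be the time shift of $H$. From any $(i,t+k)$, some chain reaches a time at most $t$ with weight at most $X_k\circ\vartheta^t$. Hence $X_{t+k}\le X_t+X_k\circ\vartheta^t$ by (a).

Kingman's theorem [10] states that nonnegative integrable functions satisfying this inequality over an ergodic shift obey $X_k/k\to\inf_\ell\mathbf EX_\ell/\ell$ a.s. With (a), this proves convergence and the upper bound.

If $(t,t+\ell]$ is a flooding window, every chain starting at a time at least $t+\ell$ has a link ending in $[t,t+\ell)$. The strong law for disjoint windows gives the lower bound. Finally, $\pi_N>0$ on a strongly connected digraph. ∎

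## III. LOWER BOUNDS ON THE CONSENSUS ERROR

The increments can depart from a fixed open-loop sequence only as far as the levels permit.

**Lemma 3.** Under Assumption 3, there is a sequence $\alpha(k)\ge0$, independent of $H$ and $y_d$, such that

$$\alpha(k)\exp\big(-W-L_i^-(k)\big)\le\|\Delta u_i(k)\|\le\alpha(k)\exp\big(W+L_i^+(k)\big).\tag{7}$$

*Proof.* Fix $H$, $y_d$ and a time $K$. For $0\le t\le K$, let $\mu_i(t)$ be the value of $\|\Delta u_i(K)\|$ when agent $i$ has its actual history up to $t$ and all its channels are blocked during $(t,K]$. Thus $\mu_i(K)$ is the actual value.

The values $\mu_i(0)$ occur together under a total blackout, and do not depend on $H$ or $y_d$. Set $\alpha(K)=\mu_1(0)$. By (4), each $\mu_i(0)$ is within a factor $\exp(W)$ of $\alpha(K)$.

Fix $i$ and $t\ge1$. Let $H'$ keep $H_l(t')$ when $(l,t')$ precedes $(i,t)$, and be zero otherwise. The data received at a point are determined by its attack matrix, by $y_d$, and by the histories at the tails of its incoming arcs. By induction on time, every point preceding $(i,t)$ has the same history under $H'$ as under $H$.

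Therefore, under $H'$, agent $i$ keeps its history up to $t$, agent $j\neq i$ keeps its history up to $\tau_{ij}(t)$, and each is blocked afterwards. Applying (4) to $H'$ at time $K$ gives

$$\sigma_{ij}^{-1}\mu_j(\tau_{ij}(t))\le\mu_i(t)\le\sigma_{ji}\,\mu_j(\tau_{ij}(t)).$$

In each inequality choose the minimizing $j$ in (5). Induction on $t$ gives

$$\alpha(K)\exp(-W-L_i^-(t))\le\mu_i(t)\le\alpha(K)\exp(W+L_i^+(t)).$$

Take $t=K$. ∎

A tracking protocol must still be able to move after an arbitrarily long initial blackout. This prevents $\alpha$ from decaying too quickly.

**Lemma 4.** Let Assumption 2 hold and let $\emptyset\ne\mathscr C\subseteq\mathscr V$. Let $\Gamma^\pm(k)>0$ depend only on $H$ and be nondecreasing in $k$, and suppose that blocking channels does not increase $\Gamma^+$. Suppose a tracking protocol satisfies

$$\alpha(k)/\Gamma^-(k)\le\max_{i\in\mathscr C}\|\Delta u_i(k)\|\le\alpha(k)\Gamma^+(k)\tag{8}$$

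for a fixed sequence $\alpha$ and all $H$ and $y_d\in\mathscr Y$. Then, for every $y_d\in\mathscr Y$, a.s.,

$$\sum_k\Gamma^+(k)\Gamma^-(k)\max_{i\in\mathscr C}\|e_i(k)\|=\infty.$$

If $\Gamma^\pm$ are deterministic, this holds for every $H$.

*Proof.* Let $H^{[T]}$ be $H$ with all channels blocked during $[1,T]$. Its law is that of $H$ conditioned on an event of positive probability. So, for almost every $H$, the bounds of Definition 2 hold under every $H^{[T]}$.

Under $H^{[T]}$, the inputs for $y_d'$ and $y_d''$ agree up to time $T$. Afterwards, for $i\in\mathscr C$, they differ by at most $2\sum_{k>T}\alpha(k)\Gamma^+(k)$, with $\Gamma^+$ evaluated at $H$. By Lemma 1,

$$0<\|y_d'-y_d''\|-2b\le\frac{2\bar\phi}{|s_i|}\sum_{k>T}\alpha(k)\Gamma^+(k).$$

Since $T$ is arbitrary, $\sum_k\alpha(k)\Gamma^+(k)=\infty$ a.s. If $\Gamma^+$ is deterministic, this series does not depend on $H$.

Put $E(k)=\max_{i\in\mathscr C}\|e_i(k)\|$. For any reference, (8) and (3) give

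$$\alpha(k)\Gamma^+(k)\le\frac{\max(m,n)}{\underline\phi}\,\Gamma^+(k)\Gamma^-(k)\big(E(k)+E(k+1)\big).$$

Sum over $k$ and use the monotonicity of $\Gamma^\pm$. ∎

**Theorem 1.** Given Assumptions 1–3, every tracking protocol satisfies, for every $y_d\in\mathscr Y$ and every agent $i$,

$$\sum_k\exp\big(L_i^+(k)+L_i^-(k)\big)\|e_i(k)\|=\infty\quad\text{a.s.}\tag{9}$$

Consequently, $\gamma\le\lambda^++\lambda^-$ a.s. If $\mathscr G$ is not strongly connected, then $\sum_k\|e_i(k)\|=\infty$ for every attack sequence, including the one with no attacks.

*Proof.* By Lemmas 2(a) and 3, Lemma 4 applies with $\mathscr C=\{i\}$ and $\Gamma^\pm(k)=\exp(W+L_i^\pm(k))$. This proves (9). By Lemma 2(c), the series would converge if $\gamma>\lambda^++\lambda^-$. If $\mathscr G$ is not strongly connected, Lemma 2(b) allows the deterministic choice $\Gamma^\pm=\exp(3W)$. ∎

**Remark 2.** Theorem 1 also holds for agents with memory. Replace Assumption 2 by the requirement that $f_i$ be $\theta$-Lipschitz in $y$, with $\theta<1$, and bi-Lipschitz in $u$ with constants $\underline\phi,\bar\phi$. Lemma 3 is unchanged. In Lemma 4, replace $\bar\phi$ by $\bar\phi/(1-\theta)$. In its last step use $\underline\phi\|\Delta u_i(k)\|\le\|\Delta y_i(k+1)\|+\|\Delta y_i(k)\|$ and $L_i^\pm(k)\le L_i^\pm(k-1)+2W$. The latter follows from (5) and Lemma 2(a).

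**Remark 3.** A random ratio bound with light tails does not restore exponential convergence. Suppose $\mathscr G$ is not strongly connected, and replace the $\sigma_{ij}$ by a random variable with all moments finite under each reference. Only the references $y_d,y_d',y_d''$ matter. Each pattern of length $K$ has probability at least $\exp(-cK)$, so the $\theta$-th moment bounds the ratios at time $K$ by $C_\theta\exp(cK/\theta)$ for every pattern. The proof of Lemma 3 uses (4) only at time $K$. Lemma 4 with $\Gamma^\pm(K)=C_\theta^3\exp(3cK/\theta)$ then gives $\gamma\le6c/\theta$ for all $\theta>0$.

The next result drops Assumption 3 and assumes only the DCFDL that [4] derives from it.

**Theorem 2.** Given Assumptions 1 and 2, let $\mathscr C$ be a directed cycle of $\mathscr G$ whose edge weights have modulus at least $a>0$. Suppose that a tracking protocol satisfies, for a constant $\phi$ and every $y_d\in\mathscr Y$, a.s.,

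$$\Delta\xi_i(k+1)=\Phi_i(k)\Delta u_i(k),\qquad\|\Phi_i(k)\|\le\phi,\qquad i\in\mathscr C,\ k\ge1.\tag{10}$$

Then $\gamma\le2\ln\Gamma$ for every attack sequence, where $\Gamma=1+2\phi/(\underline\phi a)$.

*Proof.* As with (4), condition (10) holds for every attack sequence. Fix $H$, $y_d$ and $K$. Let $d_j(t)$ be the value of $\Delta y_j(K+1)$ when agent $j$ keeps its history up to $t$ and is blocked afterwards.

Fix $1\le t\le K$. Keep $H$ before time $t$, block any chosen set of agents at time $t$, and block all agents afterwards. The chosen agents produce $d_j(t-1)$, and the others produce $d_j(t)$.

Take an edge from $j$ to $i$ in $\mathscr C$ and $t'\in\{t-1,t\}$. Compare two such patterns that differ only at $j$ and in which agent $i$ produces $d_i(t')$. The coefficient of $y_j$ in $\xi_i$ is $a_{ij}$. Subtracting the two instances of (10) and using (3) gives

$$a\|d_j(t)-d_j(t-1)\|\le(2\phi/\underline\phi)\|d_i(t')\|.$$

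Hence $\mu(t)=\max_{j\in\mathscr C}\|d_j(t)\|$ satisfies $\Gamma^{-1}\mu(t-1)\le\mu(t)\le\Gamma\mu(t-1)$. The value $\alpha(K)=\mu(0)$ is independent of $H$ and $y_d$. By (3), condition (8) holds with $\Gamma^-(k)=\bar\phi\,\Gamma^k$ and $\Gamma^+(k)=\Gamma^k/\underline\phi$. Lemma 4 gives $\sum_k\Gamma^{2k}\|e(k)\|=\infty$. ∎

## IV. MATCHING ALGORITHM DESIGN

### A. A local protocol for every digraph with a spanning tree

Let $\rho(k)>0$ decrease monotonically to zero. Call $\rho$ *doubling* if $\rho(2k)\ge c_0\rho(k)$ for some $c_0>0$. At each odd time $k$, agent $i$ chooses its next two increments as

$$\begin{cases}\Delta u_i(k)=\Delta u_i(k+1)=\rho(k)\operatorname{sgn}\xi_i(k),&H_i(k)=I,\\ \Delta u_i(k)=-\Delta u_i(k+1)=\rho(k)\mathbf 1_p,&H_i(k)\ne I.\end{cases}\tag{11}$$

The sign is taken entrywise, with $\operatorname{sgn}0=1$. Sign feedback is a familiar consensus device [11]. The second line lets an attacked agent keep moving without net displacement.

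**Theorem 3.** Given Assumptions 1 and 2, suppose that for some $\kappa>0$ and all $i,r,u$,

$$\frac{\partial F_{i,r}}{\partial u_r}-\sum_{l\ne r}\Big|\frac{\partial F_{i,r}}{\partial u_l}\Big|\ge\kappa.\tag{12}$$

Let $\rho$ be doubling with $\sum_k\rho(k)=\infty$. Under (11), for every $y_d$, all increment ratios equal one, $e(k)$ is bounded uniformly over all attack sequences, and $\|e(k)\|=O(\rho(k))$ a.s.

*Proof.* Both increments in (11) have norm $\sqrt p\,\rho(k)$, which proves the first claim. Put

$$v=M^{-1}\mathbf 1_N>0,\qquad\zeta_{i,r}=e_{i,r}/v_i,\qquad V=\max_{i,r}|\zeta_{i,r}|,\qquad\eta=\frac1{2\max_iM_{ii}v_i}\le\frac12.$$

Let $k$ be odd. If $H_i(k)\ne I$, then $e_i(k+2)=e_i(k)$. If $H_i(k)=I$, integrate (12) along the input step. This shows that each $\zeta_{i,r}$ moves by an amount in $[c\rho(k),C\rho(k)]$, for fixed $0<c\le C$. By (2), it moves against the sign of $\sum_jM_{ij}e_{j,r}(k)$ when that sum is nonzero.

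Set $C_1=2C/\eta$ and $B=\max\{V(k),C_1\rho(k)\}$, and consider an agent with $H_i(k)=I$. If $\zeta_{i,r}(k)\ge(1-\eta)B$, then

$$\sum_jM_{ij}e_{j,r}(k)\ge B(Mv)_i-\eta BM_{ii}v_i\ge B/2>0.$$

So $\zeta_{i,r}$ decreases. It does not cross zero, because $C\rho(k)\le B/2$. The negative case is symmetric. If $|\zeta_{i,r}(k)|<(1-\eta)B$, its new modulus is at most $B-C\rho(k)$. In all three cases $|\zeta_{i,r}(k+2)|\le B-c\rho(k)$.

Let $\chi(k)$ be the indicator that no channel in the network is blocked at time $k$. We have shown that

$$V(k+2)\le\max\{V(k),C_1\rho(k)\}-c\rho(k)\chi(k).\tag{13}$$

Together with $\|e(k+1)-e(k)\|=O(\rho(k))$, this proves uniform boundedness.

Let $S(t,K)$ be the sum of $\rho(k)\chi(k)$ over odd $k\in[t,K)$. For odd $K$, iterating (13) gives

$$V(K)\le\max\Big\{V(1)-cS(1,K),\ \max_{t<K}\big[C_1\rho(t)-cS(t,K)\big]\Big\}.$$

By the strong law and doubling, there is $c_1>0$ such that a.s. $S(t,2t)\ge c_1t\rho(t)$ for all large $t$. Cauchy condensation then gives $S(1,K)\to\infty$. For large $K$, the first term and all terms with $t\le K/2$ are therefore negative. Hence $V(K)\le C_1\rho(\lceil K/2\rceil)=O(\rho(K))$. The even times follow from the one-step bound and doubling. ∎

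Thus, for these agents on a digraph that is not strongly connected, a monotone doubling rate $\rho$ is achievable under Assumption 3 **if and only if $\sum_k\rho(k)=\infty$**.

**Remark 4.** For bounded $\mathscr Y$, the obstruction comes from the possibility of attack. If all $\bar h_{i,r}$ were equal to one, we could take $\rho(k)=\rho_0(1-c/C_1)^{k/2}$ with $\rho_0$ large. Then (13) would give $V(k)\le C_1\rho(k)$ at all odd times, which is exponential convergence.

### B. An optimal protocol for strongly connected digraphs

Let $G(u)$ be the stacked NABCE when $y_i=F_i(u_i)$. By Lemma 1 and (2), $G$ is a smooth bi-Lipschitz bijection of $\mathbb R^{Np}$. Its unique zero $u^*$ gives $e=0$. We locate $u^*$ by the classical Steffensen method [12], with restarts.

**Lemma 5.** There is a rule, independent of $G$, that selects $z^{q+1}$ from $G(z^1),\dots,G(z^q)$ and ensures $\|z^q-u^*\|\le\exp(-q^3)$ for all large $q$.

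*Proof.* Fix a dense sequence of starting points. At the current point $z$, let $r=\|G(z)\|$. If $r=0$, repeat $z$ forever. Otherwise form the forward-difference Jacobian $J$ with step $r$, and evaluate $G$ at $z^+=z-J^{-1}G(z)$. If $J$ is singular or $\|G(z^+)\|>r/2$, pass to the next starting point. Otherwise continue from $z^+$. Let $(z^q)$ list all evaluation points.

Near $u^*$, the residual $r$ is comparable to $\|z-u^*\|$ and $J=DG(u^*)+O(r)$. Hence $\|z^+-u^*\|=O(\|z-u^*\|^2)$, and a sufficiently close start is never abandoned. So only finitely many restarts occur. In the final run $r\to0$, and the iterates converge quadratically to $u^*$. Each iteration uses $Np+1$ evaluations at distance $O(r)$ from $u^*$, so $\|z^q-u^*\|$ decays doubly exponentially. ∎

Fix $\varepsilon\in(0,1)$ and $\delta>0$ with $1+\delta<\exp(\varepsilon w)$. Each agent forwards everything it knows. The agents evaluate $G(z^q)$ in stages $q=1,2,\dots$, and agent $i$ is in stage $q$ during $(R_i^{q-1},R_i^q]$, with $R_i^0=0$. The times $R_i^q$ and the amplitudes $A_i(k)>0$ are defined below.

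*Motion.* At an odd time $k$ in stage $q$, let $d$ be the vector $z_i^q-u_i(k-1)$, shortened if necessary to length $\delta A_i(k)$. Let $\hat d$ be its direction, or any unit vector if $d=0$. Apply

$$\Delta u_i(k)=d+A_i(k)\hat d,\qquad\Delta u_i(k+1)=-A_i(k)\hat d.\tag{14}$$

The net displacement is $d$, and both norms lie in $[A_i(k),(1+\delta)A_i(k)]$.

*Measurement.* Agent $i$ *arrives* at the first odd $k$ in stage $q$ with $u_i(k-1)=z_i^q$. Let $P_i^q$ be the first time at which its history shows that all agents have arrived. It records $\xi_i(k)$ at the first odd $k\ge P_i^q$ with $H_i(k)=I$. Let $R_i^q$ be the first time at which it holds all $N$ records. No agent leaves the stage before all records are made, so the records form $G(z^q)$. All agents therefore compute the same $z^{q+1}$.

*Amplitude.* For each $q$, agent $i$ keeps a counter with $c_i^q(0)=0$ and

$$c_i^q(k)=\begin{cases}\max\big\{c_i^q(k-1),\ \min_{j\ne i}[c_j^q(\tau_{ij}(k))+w_{ij}^+]\big\},&k<P_i^q,\\ c_i^q(k-1),&P_i^q\le k\le R_i^q,\\ \min\big\{c_i^q(k-1),\ \max_{j\ne i}[c_j^q(\tau_{ij}(k))-w_{ij}^-]\big\},&k>R_i^q.\end{cases}\tag{15}$$

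All values on the right are known to agent $i$. It sets

$$x_i(k)=\max_{q\ge1}\min\big\{-q^2,\ c_i^q(k)-(1-\varepsilon)\lambda^+k\big\},\qquad A_i(k)=\exp\big((1-\varepsilon)x_i(k)\big).\tag{16}$$

Only finitely many $q$ matter at each time.

The design resembles zooming in quantized control [13]. The linear term in (16) shrinks the amplitude at a rate just below $\lambda^+$. While a stage is unfinished, its rising counter outweighs that term. Once the stage is finished, its falling counter adds the rate $\lambda^-$.

**Theorem 4.** Given Assumptions 1 and 2, let $\mathscr G$ be strongly connected and let $\sigma_{ij}>1$ be prescribed. For every $y_d$, protocol (14)–(16) satisfies (4) strictly, keeps $e(k)$ bounded uniformly over all attack sequences, and has

$$\gamma\ge(1-\varepsilon)^2(\lambda^++\lambda^-)\quad\text{a.s.}$$

Hence the supremum of the exponents achievable a.s. by tracking protocols under Assumption 3 is

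$$\gamma^*=\lambda^++\lambda^-.\tag{17}$$

*Proof.* **Ratio condition.** Fix $q$ and omit it. We show by induction on $k$ that

$$c_j(k)\le c_i(k)+\ln\sigma_{ij}.\tag{18}$$

Let $P=\max_lP_l$, possibly infinite. Every $R_l$ is at least $P$.

If $k\le P$, no counter has fallen. So (18) could only be broken by a rise of $c_j$. In that case (15) gives

$$c_j(k)\le c_i(\tau_{ji}(k))+\ln\sigma_{ij}\le c_i(k)+\ln\sigma_{ij}.$$

If $k>P$, no counter rises. So (18) could only be broken by a fall of $c_i$, which requires $k>R_i$. Agent $i$ then holds the record of $j$, so $\tau_{ij}(k)\ge P_j$. Since $c_j$ is nonincreasing from $P_j$ onwards,

$$c_i(k)\ge c_j(\tau_{ij}(k))-\ln\sigma_{ij}\ge c_j(k)-\ln\sigma_{ij}.$$

This proves (18). The operations in (16) preserve it, so $x_j(k)\le x_i(k)+\ln\sigma_{ij}$. By (14), the increment ratio is at most $(1+\delta)\sigma_{ij}^{1-\varepsilon}<\sigma_{ij}$.

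**Boundedness.** Put $z^0=u(0)$. At an odd time $k$ in stage $q$, the input $u_i(k-1)$ lies on the segment $[z_i^{q-1},z_i^q]$, and $u_i(k)$ is within $(1+\delta)A_i(k)$ of it. The sequence $(z^q)$ is bounded and independent of $H$, and $A_i\le1$.

**Duration of the stages.** By Lemma 2(c), a.s. there is $k_0$ such that $L_i^+(k)\ge(1-\varepsilon)\lambda^+k$ for all $i$ and $k\ge k_0$. Suppose that at a time $k\ge k_0$ agent $i$ is in stage $q$ and has not arrived. Then $k<P_j^q$ for all $j$. Comparing (15) with (5) gives $c_i^q(k)=L_i^+(k)$, and hence

$$A_i(k)\ge\exp(-q^2).$$

So the agent arrives in finite time. Attack-free windows of every length recur a.s., and they deliver the announcements and records. Thus every stage ends.

Put $R^q=\max_iR_i^q$. For large $q$, Lemma 5 gives $\|z^q-z^{q-1}\|\le\delta\exp(-q^2)$, so one pair of steps completes the move. Any attack-free window of length $2N+4$ after $\max\{R^{q-1},k_0\}$ then completes stage $q$. Indeed, arrival takes at most four steps, each of the two floods takes at most $N-1$, and waiting for an odd time takes at most one. By the strong law for disjoint windows, a.s. $R^q\le Cq$ for all $q$, with a finite random $C$.

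**Rate.** We claim that, for all $i$, $q$ and $k$,

$$c_i^q(k)+L_i^-(k)\le2WR^q.\tag{19}$$

For $k\le R^q$, each term is at most $Wk$. For $k>R^q$, let $j$ attain the maximum in the last line of (15). Then

$$c_i^q(k)\le c_j^q(\tau_{ij}(k))-w_{ij}^-,\qquad L_i^-(k)\le L_j^-(\tau_{ij}(k))+w_{ij}^-.$$

Adding these inequalities proves (19) by induction.

Split the maximum in (16) at $q=k^{2/3}$. By (19),

$$x_i(k)\le\max\big\{-k^{4/3},\ 2WCk^{2/3}-L_i^-(k)-(1-\varepsilon)\lambda^+k\big\}.$$

Lemma 2(c) now gives $\ln A_i(k)\le-(1-\varepsilon)^2(\lambda^++\lambda^-)k+o(k)$.

At time $k$, each agent is in a stage $q\ge k/C$. By Lemma 5, its segment $[z_i^{q-1},z_i^q]$ approaches $u_i^*$ faster than any exponential in $k$. Since $\|e(k+1)\|=O(\|u(k)-u^*\|)$, the bound on $\gamma$ follows. Letting $\varepsilon\to0$ and using Theorem 1 gives (17). ∎

**Remark 5.** The protocol uses agent labels, $N$, the $\sigma_{ij}$ and $\lambda^+$. It uses neither the plants, their control directions, nor the edge weights. Without Assumption 3, the agents could jump directly to each $z_i^q$, and the same stage estimate would give $\gamma=\infty$. The finite value (17) is therefore caused by the ratio condition.

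**Corollary 1.** In Theorem 4, let $\sigma_{ij}=\sigma$ and put $\beta_i=\prod_r(1-\bar h_{i,r})$.

(a) On a directed ring, $\gamma^*=2\nu\ln\sigma/(N-1)$, where $\nu=N/\sum_i(1-\beta_i)^{-1}$.

(b) If all $\beta_i=\beta$ and $\mathscr G$ has diameter $D$, then $\gamma^*=\Theta\big(\ln\sigma/(D+\ln N)\big)$, with constants depending only on $\beta$.

*Proof.* Here $\lambda^+=\lambda^-=\lambda$.

(a) Walk backwards in time from $(i,k)$, hopping to the predecessor whenever the current agent has an open channel. The times $\tau_{ij}(k)$ are the times reached by the first $N-1$ hops. Chains are therefore obtained by cutting this walk into pieces of at most $N-1$ hops. The waiting times are independent and geometric, with mean $(1-\beta_l)^{-1}$ at agent $l$. So the number of hops divided by $k$ tends to $\nu$ in probability, and $\lambda=\nu\ln\sigma/(N-1)$.

(b) Along a fixed shortest path, information advances one hop per step with probability $1-\beta$. Take $\ell=\lceil8(D+2\ln N)/(1-\beta)\rceil$. By the Chernoff bound, a given pair fails to communicate in $\ell$ steps with probability at most $\exp(-D)N^{-2}$. Hence $\pi_\ell\ge1/2$, and (6) gives the lower bound.

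A chain alternating between two agents at distance $D$ gives $\lambda\le2\ln\sigma/D$. Next take $\ell=\lfloor\ln N/(2\ln(1/\beta))\rfloor$. If $\ell=0$, then $N$ is bounded in terms of $\beta$ and we are done. Otherwise, except with probability at most $\exp(-\sqrt N)$, some agent is fully blocked throughout $[1,\ell]$. All levels at time $\ell$ are then at most $2\ln\sigma$. By (6),

$$\lambda\le\big(2/\ell+\exp(-\sqrt N)\big)\ln\sigma=O(\ln\sigma/\ln N).\qquad∎$$

**Remark 6.** One may impose (4) only for $j\in\mathcal N_i$, which suffices for the DCFDL. On a strongly connected digraph, this is equivalent to Assumption 3 with $\sigma_{ij}$ equal to the least product of the edge constants along a path from $j$ to $i$. So (17) still applies. On a ring with edge constant $\sigma$, a piece of $d$ hops has weights $w^-=d\ln\sigma$ and $w^+=(N-d)\ln\sigma$. This gives $\lambda^-=\nu\ln\sigma$ and $\lambda^+=\nu\ln\sigma/(N-1)$. On other digraphs the neighbor-only condition is weaker, and we do not claim non-summability for it. Theorem 2 applies whenever there is a cycle.

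## V. NUMERICAL EXAMPLE

The values below are evaluations of the formulas above, not simulations. As in [4], take six agents with $p=2$, $\mathscr V_1=\{1,2,4,6\}$, $\mathscr V_2=\{3,5\}$, $m=2$ and $n=4$. The per-channel attack probabilities are $0.2,\ 0.3,\ 0.24,\ 0.33,\ 0.1,\ 0.22$. We use the ring $1\to2\to\cdots\to6\to1$, pin agent 1, and set $\sigma=2$.

Then $\sum_i(1-\beta_i)^{-1}\approx6.385$ and $\nu\approx0.940$. Corollary 1 gives $\gamma^*\approx0.261$, a limiting error factor of about $0.771$ per step. This value is the same for all plants satisfying Assumption 2, whether known or unknown. With the neighbor-only condition of Remark 6, $\gamma^*\approx0.782$.

Now delete the edge $6\to1$ and let $y_i(k+1)=u_i(k)$. Assumption 1 still holds. The rule $\Delta u_i(k)=|s_i|M_{ii}^{-1}H_i(k)\xi_i(k)$ zeroes the error of agent 1 in each open channel and makes every other agent copy its predecessor's error there. It reaches consensus in finite time a.s., but violates (4). By Theorem 1, no tracking protocol satisfying (4), with any constants, achieves even $\|e(k)\|=O(1/(k\ln^2k))$. By Theorem 3, protocol (11) achieves $O(1/(k\ln k))$.

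## VI. CONCLUSION

For square agents with a two-sided generalized Lipschitz condition under independent Bernoulli attacks, the increment-ratio hypothesis of [4] permits exponential tracking exactly when the follower digraph is strongly connected, if messages are allowed. The supremum of the exponents is then $\lambda^++\lambda^-$. On all other digraphs the error is non-summable, and this is sharp for diagonally dominant agents. Whether local protocols can approach $\lambda^++\lambda^-$ remains open.
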